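# Minimax rates for absolute average and median treatment effects on manifolds of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**: The absolute average and median treatment effects are the distances between the Fréchet means, or the geometric medians, of two potential outcomes. We determine how far their plug-in estimators can be improved in a completely randomized experiment with $n$ units per arm, on a $D$-dimensional Riemannian manifold whose sectional curvature is at most $\kappa$ in absolute value. We assume that the outcomes have spread $\sigma$, small relative to the curvature and injectivity radii, and nearly isotropic second moments. We also assume that the effect is at most $\sigma$, that $D$ is large, that $n\ge\sqrt D$ and, for medians, that the outcomes stay away from the median. The plug-in estimators then have worst-case error of order $\sigma/\sqrt n$. Over all such manifolds, the optimal error is smaller by the factor $D^{-1/4}+\kappa\sigma^2$, up to absolute constants. The same factor governs tests of a zero effect. For Fisher's sharp null hypothesis, the optimal factor is instead $D^{-1/4}+\kappa\sigma^2\min\{1,(D/n)^{1/2}\}$. Thus curvature can separate two testing problems that are equally hard in Euclidean space. The lower bounds hold, simultaneously in $n$, on a Hadamard manifold obtained by a small conformal perturbation of hyperbolic space.

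***Keywords***: Causal inference; Fisher's sharp null hypothesis; Fréchet mean; Geometric median; Minimax lower bound; Sectional curvature.

## 1 Introduction

Causal inference is increasingly applied to shapes, distributions and other outcomes that cannot be subtracted from one another (Lin et al., 2023; Kurisu et al., 2024). Shin et al. (2024) measured the effect of a treatment by the distance between the Fréchet means of the two potential outcomes, the absolute average treatment effect (AATE), or between their geometric medians, the absolute median treatment effect (AMTE). They proved strong consistency of the plug-in estimators. They also used these estimators to test both Fisher's sharp null hypothesis and the weak null hypothesis of a zero effect, on a 96-dimensional shape space with about 200 units per arm.

In high dimensions, it matters whether a distance can be estimated more accurately than the two points that define it. In Euclidean space it can: removing the bias of the squared distance gains a factor $D^{1/4}$, and this is optimal (Bai and Saranadasa, 1996; Baraud, 2002; Ingster and Suslina, 2003; Chen and Qin, 2010; Blanchard and Fermanian, 2021). Such gains can disappear for nonsmooth null sets (Blanchard et al., 2018) and for functionals of low smoothness (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). On curved spaces, there are dimension-free error bounds for the sample means themselves (Le Gouic et al., 2023; Schötz, 2026), and there is fixed-dimensional limit theory for two-sample tests (Bhattacharya and Patrangenaru, 2005; Pal, 2026). For real outcomes, Ding (2017) compared the power of the usual tests of the two null hypotheses.

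These results do not say whether the Euclidean gain survives on a smooth manifold. We answer this question with matching upper and lower bounds, for bounded and nearly isotropic outcomes in the model of Section 3.1. Given only a curvature bound, the attainable improvement is the factor $D^{-1/4}+\kappa\sigma^2$, with no logarithmic gaps. Hence the estimators of Shin et al. (2024) are rate optimal when $\kappa\sigma^2$ is a small fixed constant, and can be improved when it tends to zero and $D$ grows. The sharp null hypothesis has a different optimal rate, which we also determine. To our knowledge, both rates are new.

The lower bounds come from inserting exponentially many thin lenses into hyperbolic space. Each lens bends the geodesics that leave one candidate centre. The data do not reveal which candidate is the true one, even though the metric is known.

## 2 Background

### 2.1 Causal inference

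There are $2n$ units with independent and identically distributed pairs of potential outcomes $(r_T,r_C)$, whose marginal laws are $P_T$ and $P_C$. Exactly $n$ units are chosen at random for treatment. The observations are therefore two independent samples of size $n$, from $P_T$ and $P_C$. This is the one-stratum case of Shin et al. (2024).

*Fisher's sharp null hypothesis* states that $r_T=r_C$ almost surely. The laws of the data that it allows are exactly those with $P_T=P_C$. *Neyman's weak null hypothesis* states only that the treatment effect is zero.

### 2.2 Geometric preliminaries

Let $M$ be a complete connected Riemannian manifold with distance $d$. We write $\log_p$ for the inverse exponential map and $\Gamma_{p\to q}$ for parallel transport along the minimal geodesic.

Fix $\alpha\in\{1,2\}$. A *centre* of a law $P$ is a minimizer of $p\mapsto\int d(p,y)^\alpha\,dP(y)$. It is a Fréchet mean if $\alpha=2$ and a geometric median if $\alpha=1$. The score and the second moment operator at $p$ are
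$$
s_P(p)=\int d(p,y)^{\alpha-2}\log_py\,dP(y),\qquad \Sigma_P(p)=\int\log_py\otimes\log_py\,dP(y).
$$
The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

## 3 Minimax rates for AATE and AMTE

### 3.1 Definitions

Fix $\sigma>0$ and $\kappa\ge0$.

**Definition 1.** A complete connected $D$-dimensional Riemannian manifold is *admissible* if its sectional curvatures lie in $[-\kappa,\kappa]$ and its injectivity radius is at least $10\sigma$. The *model* on such a manifold consists of the pairs $(P_T,P_C)$ with unique centres $\mu_T,\mu_C$ such that
$$
\Delta=d(\mu_T,\mu_C)\le\sigma,
$$
and such that each of the two laws $P$ satisfies the following at its centre $\mu$.

- **(A1)** Almost surely $d(\mu,y)\le\sigma$ and, if $\alpha=1$, also $d(\mu,y)\ge\sigma/2$.
- **(A2)** $\|\Sigma_P(\mu)\|_{\rm HS}\le\sigma^2/\sqrt D$.

Thus $\Delta$ is AATE if $\alpha=2$ and AMTE if $\alpha=1$. Condition (A2) holds, for example, if the second moment in every direction is at most $\sigma^2/D$. This kind of condition is what produces the gain in Euclidean space.

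**Definition 2.** The minimax risk $R(M)$ is the infimum over estimators $\hat\Delta$ of the supremum of $E|\hat\Delta-\Delta|$ over the model. The separation rate $\rho_N(M)$ is the infimum of those $\rho$ for which some test has, within the model, level $0.05$ under $\Delta=0$ and power at least $0.95$ whenever $\Delta\ge\rho$. The rate $\rho_F(M)$ is defined in the same way, with the level required only under the sharp null hypothesis.

Procedures may depend on $M$, $\alpha$, $\sigma$ and $\kappa$. Inclusion of the null hypotheses and Markov's inequality give
$$
\rho_F(M)\le\rho_N(M)\le40R(M).\tag{1}
$$

All our results assume that
$$
D\ge D_0,\qquad n\ge\sqrt D,\qquad\kappa\sigma^2\le c_0.\tag{2}
$$
Here $D_0$ and $c_0$, like the constants $c$ and $C$ below, are positive and absolute. The two rates are
$$
\psi_N=\frac{\sigma}{\sqrt n}\Big(D^{-1/4}+\kappa\sigma^2\Big),\qquad
\psi_F=\frac{\sigma}{\sqrt n}\Big(D^{-1/4}+\kappa\sigma^2\min\big\{1,\sqrt{D/n}\big\}\Big).
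$$

### 3.2 Estimators and tests

The estimator $T_\alpha$ of Shin et al. (2024) is the least distance between a treated sample centre and a control sample centre. It does not benefit from a large dimension.

**Proposition 1.** *Assume (2). On every admissible manifold, the supremum of $E|T_\alpha-\Delta|$ over the model lies between $c\sigma/\sqrt n$ and $C\sigma/\sqrt n$.*

The proof is in Section A.2 of the Supplementary Materials.

To improve on $T_\alpha$, take three disjoint groups of $k=\lfloor n/3\rfloor$ units from each arm, labelled $0,1,2$. Let $q_T$ and $q_C$ be measurably selected sample centres of the two groups labelled $0$. Put
$$
w_q(y)=\min\Big\{1,\frac{\sigma}{2d(q,y)}\Big\}^{2-\alpha},\qquad
\hat F_{Aj}(p;q)=\frac{\sum w_q(y)\,\Gamma_{p\to q}\log_py}{\sum w_q(y)},
$$
where the sums run over the outcomes in group $j$ of arm $A\in\{T,C\}$. For $\alpha=1$, these are truncated Weiszfeld weights (see Fletcher et al., 2009). Define
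$$
X_j=\log_{q_C}q_T+\Gamma_{q_T\to q_C}\hat F_{Tj}(q_T;q_T)-\hat F_{Cj}(q_C;q_C),\qquad
\tilde T_\alpha=\langle X_1,X_2\rangle_+^{1/2}.
$$
The inner product of two independent estimates is the usual Euclidean device for removing the bias of a squared norm.

For the sharp null hypothesis, we compare the arms at every point near $q_C$. Let $\hat G_j(p)=\hat F_{Tj}(p;q_C)-\hat F_{Cj}(p;q_C)$ and
$$
S=\langle\hat G_1(q_C),\hat G_2(q_C)\rangle_+^{1/2}+\sup_{d(p,q_C)\le\tau}|\hat G_1(p)-\hat G_1(q_C)|,
$$
where $\tau$ is a sufficiently large absolute multiple of $\sigma/\sqrt n$.

**Theorem 1.** *Assume (2). On every admissible manifold and for $\alpha=1,2$,*
$$
R(M)\le C\psi_N,\qquad\rho_F(M)\le C\psi_F.
$$
*The first bound is attained by $\tilde T_\alpha$. The second is attained by rejecting when $S$ exceeds a suitable absolute multiple of $\psi_F$.*

The proof is in Section A.3.

### 3.3 Lower bounds

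Our main result is that neither bound can be improved, even under negative curvature.

**Theorem 2.** *Let $D\ge D_0$ and $\kappa\sigma^2\le c_0$. There is a smooth $D$-dimensional Hadamard manifold $M^*$, with sectional curvatures in $[-\kappa,-\kappa/4]$, such that for $\alpha=1,2$ and every $n\ge\sqrt D$,*
$$
\rho_N(M^*)\ge c\psi_N,\qquad\rho_F(M^*)\ge c\psi_F.
$$
*Consequently, $R(M^*)\asymp\rho_N(M^*)\asymp\psi_N$ and $\rho_F(M^*)\asymp\psi_F$. These are also the worst-case rates over all admissible manifolds.*

The proof is in Section A.4. The manifold $M^*$ has no cut locus, and the laws used in the proof have unique centres.

**Remark 1.** Take $\kappa\sigma^2=c_0$. By Proposition 1 and Theorem 2, no estimator on $M^*$ improves on $T_\alpha$ by more than a constant factor, however large $D$ is. The single number $\Delta$ is then as hard to estimate as the two centres.

### 3.4 The two null hypotheses

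When $\kappa=0$, the manifold $M^*$ is $\mathbb R^D$, and both null hypotheses have separation rate $\sigma D^{-1/4}/\sqrt n$. When $\kappa\sigma^2=c_0$, the rates on $M^*$ are as follows.

| Sample size | Weak null, $\rho_N$ | Sharp null, $\rho_F$ |
|---|---|---|
| $\sqrt D\le n\le D$ | $\sigma/\sqrt n$ | $\sigma/\sqrt n$ |
| $D\le n\le D^{3/2}$ | $\sigma/\sqrt n$ | $\sigma\sqrt D/n$ |
| $n\ge D^{3/2}$ | $\sigma/\sqrt n$ | $\sigma D^{-1/4}/\sqrt n$ |

The two rates can therefore differ by a factor of order $D^{1/4}$, against alternatives measured by the same estimand. The lower bound on $\rho_F$ applies to all randomization tests, whatever their test statistic.

The manifold $M^*$ is a small perturbation of hyperbolic space. The next result shows that the perturbation is responsible for the curvature term in the testing rates.

**Proposition 2.** *Assume (2). If $M$ is an admissible sphere or hyperbolic space, then $\rho_N(M)\le C\sigma D^{-1/4}/\sqrt n$ for $\alpha=1,2$.*

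The proof is in Section A.5.

## 4 Conclusion

Within the model of Definition 1 and the range (2), we have found the minimax rates for estimating AATE and AMTE, and for testing both null hypotheses, over manifolds of bounded curvature. For estimation and for the weak null hypothesis, curvature starts to matter when $\kappa\sigma^2$ exceeds $D^{-1/4}$.

The lower bounds are worst-case statements over manifolds. The metric of $M^*$ oscillates on arbitrarily fine scales, and bounds on the derivatives of the curvature might permit faster rates. In particular, we have not determined the exact rate on Kendall's shape space. We have not optimized the constants. Finally, our test of the sharp null hypothesis is calibrated from the model, and we have not shown that a randomization test attains $\psi_F$.

---

# Supplementary materials

## A Proofs

We write $O(t)$ for a scalar, vector or operator of norm at most $Ct$. No constant depends on $D$. All statements are invariant under rescaling, so we take $\sigma=1$, except in Section A.4. By (2), we may assume that $\kappa$, $1/D$ and $1/n$ are smaller than any given absolute constant.

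### A.1 Preliminary lemmas

We use two standard comparison results (Karcher, 1977; Buser and Karcher, 1981, Chapter 6).

- If $r=d(\cdot,y)\le9$, then $\operatorname{Hess}(r^2/2)$ has eigenvalue $1$ in the radial direction. Its other eigenvalues lie between $\sqrt\kappa r\cot(\sqrt\kappa r)$ and $\sqrt\kappa r\coth(\sqrt\kappa r)$. In particular, $\operatorname{Hess}(r^2/2)=I+O(\kappa)$.
- Parallel transport around a loop that bounds a parametrized disc of area $A$ equals $I+O(\kappa A)$.

**Lemma 1.** *If the pairwise distances between $p,q,y$ are at most $6$, then*
$$
\Gamma_{q\to p}\log_qy=\log_py-\log_pq+O(\kappa\,d(p,q)),\tag{A.1}
$$
$$
\Gamma_{q\to y}=\Gamma_{p\to y}\Gamma_{q\to p}+O(\kappa\,d(p,q)).\tag{A.2}
$$

*Proof.* The geodesic from $p$ to $q$ stays within distance $9$ of $y$. The covariant derivative of $x\mapsto\log_xy$ is $-\operatorname{Hess}(r^2/2)=-I+O(\kappa)$, and integration gives (A.1).

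Now fill the triangle by geodesics from $y$ to the side $pq$. By Rauch's comparison theorem, the Jacobi fields of this variation have length at most $2d(p,q)$. The area is therefore at most $18d(p,q)$, which gives (A.2). ∎

Say that $P$ is *spread around* $o$ if (A1) holds with $o$ in place of $\mu$ and $\|\Sigma_P(o)\|\le\sigma^2/32$. Conditions (A1) and (A2) imply that $P$ is spread around $\mu$.

**Lemma 2.** *Suppose that (A1) holds at $o$. Then $P$ has a centre, and every centre $\mu$ satisfies $d(o,\mu)\le2$ and the following.*

*(a) $|s_P(o)|\le C\,d(o,\mu)$.*

*(b) If $P$ is spread around $o$, then $d(o,\mu)\le C|s_P(o)|$.*

*In particular, a centre around which $P$ is spread has score zero and is the only centre.*

*Proof.* A point at distance more than $2$ from $o$ is farther than $o$ from every point of the support. Compactness of closed balls now gives the first assertions. Put $t=d(o,\mu)$ and $f=\alpha^{-1}\int d(\cdot,y)^\alpha dP(y)$, so that $\nabla f(o)=-s_P(o)$.

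For (a), we may assume $t\le1/4$, because $|s_P(o)|\le1$. The Hessian of $f$ is then bounded by $C$ on the geodesic from $o$ to $\mu$, and $\nabla f(\mu)=0$.

For (b), it suffices to prove
$$
f(\mu)-f(o)\ge-|s_P(o)|t+ct^2.
$$
If $\alpha=2$, this follows from $\operatorname{Hess}f\succeq I/2$.

If $\alpha=1$, let $r(u)$ be the distance to $y$ along the unit-speed geodesic from $o$ to $\mu$. It is convex and at most $3$. Where $r>0$, Hessian comparison gives
$$
r''\ge\frac{1-r'^2}{2r}\ge\frac{1-r'^2}{6}.
$$
Since $\int r'(0)^2dP\le4\|\Sigma_P(o)\|\le1/8$, we have $|r'(0)|\le1/2$ with probability at least $1/2$. For such $y$, the geodesic misses $y$, and $r''\ge1/14$ until $r'$ reaches $3/4$. Hence $r'(u)-r'(0)\ge u/14$ for $u\le t\le2$. Integrating, and using convexity for the other $y$, proves the claim. ∎

**Lemma 3.** *Let $P$ satisfy (A1) and (A2) at its centre $\mu$, and let $\hat P$ be the empirical law of $k$ independent draws. Then $\|\Sigma_{\hat P}(\mu)\|\le1/64$ with probability at least $1-C/k$. The largest distance $\ell$ from $\mu$ to a centre of $\hat P$ satisfies $\ell\le2$ and $E\ell^2\le C/k$.*

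*Proof.* We have $\|\Sigma_P(\mu)\|\le D^{-1/2}$ and $E\|\Sigma_{\hat P}(\mu)-\Sigma_P(\mu)\|_{\rm HS}^2\le1/k$, so the first claim follows from Chebyshev's inequality. On that event, Lemma 2(b) gives $\ell\le C|s_{\hat P}(\mu)|$, and $E|s_{\hat P}(\mu)|^2\le1/k$. Off that event, use $\ell\le2$. ∎

### A.2 Proof of Proposition 1

The upper bound follows from Lemma 3 and the triangle inequality.

For the lower bound, fix $o\in M$. Let both arms have the law $P$ of $\exp_o(3U/4)$, where $U$ is uniform on the unit sphere of $T_oM$. By Lemma 2, its only centre is $o$, and the pair is in the model with $\Delta=0$.

By Lemma 3, with probability at least $1/2$ the control sample has $\|\Sigma_{\hat P_C}(o)\|\le1/64$ and has a centre $o'$ with $d(o,o')\le C/\sqrt n$. By (A.1), $\hat P_C$ is then spread around $o'$, so $o'$ is its only centre. Condition on such a control sample.

Lemma 2(a) gives $T_\alpha\ge c|V|$, where $V=s_{\hat P_T}(o')$. The vector $V$ is an average of $n$ independent and identically distributed vectors with norms in $[1/2,1]$. Their mean is $O(n^{-1/2})$, again by Lemma 2(a). Thus $E|V|^2\ge c/n$ and $E|V|^4\le C/n^2$. Hölder's inequality yields $E|V|\ge c/\sqrt n$. ∎

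### A.3 Proof of Theorem 1

We need two lemmas. In the first, $P$ satisfies (A1) and (A2) at its centre $\mu$, and $q$ is a fixed point with $\ell=d(q,\mu)\le3$. For $d(p,q)\le2$, put
$$
F_p(y)=\Gamma_{p\to q}\log_py,\qquad\bar F(p)=\frac{E\,w_q(y)F_p(y)}{E\,w_q(y)}.
$$
Let $\hat F(p)$ be the same ratio computed from $k$ independent draws.

**Lemma 4.**

*(a) $\bar F(p)=F_p(\mu)+O\big(\ell D^{-1/4}+\kappa\,d(p,\mu)\big)$.*

*(b) $\hat F(q)-\bar F(q)=Z/W$, where $W\ge1/8$, $EZ=0$ and $\|\operatorname{Cov}Z\|_{\rm HS}\le C(D^{-1/4}+\kappa\ell)^2/k$.*

*(c) For $\tau\le2$,*
$$
E\sup_{d(p,q)\le\tau}\big|\{\hat F(p)-\hat F(q)\}-\{\bar F(p)-\bar F(q)\}\big|\le C\kappa\tau\min\{1,\sqrt{D/k}\}.
$$

*Proof.* On the support of $P$, we have $1/8\le w_q\le1$ and $|w_q-w_\mu|\le2\ell$. Also, $E\,w_\mu(y)\log_\mu y$ is a multiple of $s_P(\mu)=0$. The Cauchy–Schwarz inequality, applied in each direction, gives
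$$
|E\,w_q(y)\log_\mu y|\le2\ell\,\|\Sigma_P(\mu)\|^{1/2}\le2\ell D^{-1/4}.\tag{A.3}
$$
By (A.1),
$$
\log_py=\log_p\mu+\Gamma_{\mu\to p}\log_\mu y+O(\kappa\,d(p,\mu)).\tag{A.4}
$$
These two displays prove (a).

Put $H_p(y)=F_p(y)-\bar F(p)$ and $W=k^{-1}\sum_iw_q(y_i)$. Then
$$
\hat F(p)-\bar F(p)=\frac1{kW}\sum_iw_q(y_i)H_p(y_i),
$$
and the summands have mean zero. By (a) and (A.4),
$$
H_q(y)=\Gamma_{\mu\to q}\log_\mu y+e(y),\qquad|e(y)|\le C(D^{-1/4}+\kappa\ell).
$$
The covariance of $w_qH_q$ is therefore at most $2\Gamma_{\mu\to q}\Sigma_P(\mu)\Gamma_{q\to\mu}+2E(e\otimes e)$ in the positive semidefinite order. The Hilbert–Schmidt norm is monotone on positive semidefinite operators, so (b) follows.

By (A.1) and (A.2), $F_{p'}(y)-F_p(y)$ is within $C\kappa\,d(p,p')$ of a vector that does not depend on $y$. Hence
$$
|H_{p'}(y)-H_p(y)|\le C\kappa\,d(p,p').
$$
This gives the bound $C\kappa\tau$ in (c). For the other bound, consider the centred process
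$$
(p,v)\mapsto k^{-1}\sum_iw_q(y_i)\langle H_p(y_i)-H_q(y_i),v\rangle,\qquad d(p,q)\le\tau,\quad|v|\le1.
$$
By Hoeffding's inequality, its increments are sub-Gaussian with scale
$$
C\kappa\tau k^{-1/2}\{d(p,p')/\tau+|v-v'|\}.
$$
Since $\exp_q$ is $2$-Lipschitz on the ball of radius $2$, the index set has $\epsilon$-covering numbers at most $(C/\epsilon)^{2D}$ in the metric in braces. Dudley's entropy bound shows that the expected supremum is at most $C\kappa\tau\sqrt{D/k}$. ∎

**Lemma 5.** *Let $X_j=x+Z_j/W_j-Z'_j/W'_j$ for $j=1,2$, where $x$ is fixed and $W_j,W'_j\ge1/10$. Suppose that $(Z_1,Z_1')$ is independent of $(Z_2,Z_2')$. Suppose also that these four vectors are centred, with covariances of Hilbert–Schmidt norm at most $\delta^2$. Then*
$$
E\big|\langle X_1,X_2\rangle_+^{1/2}-|x|\big|\le C\delta.
$$

*Proof.* We have $E\langle x,Z_j\rangle^2\le|x|^2\delta^2$ and $E\langle Z_1,Z_2\rangle^2=\operatorname{tr}(\operatorname{Cov}Z_1\operatorname{Cov}Z_2)\le\delta^4$. The same bounds hold with primes. Thus $e=\langle X_1,X_2\rangle-|x|^2$ satisfies $E|e|\le C(|x|\delta+\delta^2)$.

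The error in the statement is at most $\min\{|e|^{1/2},|e|/|x|\}$. Use the first bound if $|x|\le\delta$ and the second otherwise. ∎

*Proof of Theorem 1.* Condition on the groups labelled $0$, and put $\ell_A=d(q_A,\mu_A)\le2$.

*Estimation.* The points $q_T,q_C,\mu_T,\mu_C$ have pairwise distances at most $5$. By (A.2) and then (A.1),
$$
\begin{aligned}
\log_{q_C}\mu_T&=-\Gamma_{\mu_T\to q_C}\log_{\mu_T}q_C\\
&=-\Gamma_{q_T\to q_C}(\log_{q_T}q_C-\log_{q_T}\mu_T)+O(\kappa\ell_T)\\
&=\log_{q_C}q_T+\Gamma_{q_T\to q_C}\log_{q_T}\mu_T+O(\kappa\ell_T).
\end{aligned}
$$
Also by (A.1), $|\log_{q_C}\mu_T-\log_{q_C}\mu_C|=\Delta+O(\kappa\ell_C)$.

Let $x$ be $X_j$ with each $\hat F$ replaced by $\bar F$. Lemma 4(a) now gives
$$
\big||x|-\Delta\big|\le C(D^{-1/4}+\kappa)(\ell_T+\ell_C).
$$
By Lemmas 4(b) and 5, the conditional expectation of $\big|\tilde T_\alpha-|x|\big|$ is at most $C(D^{-1/4}+\kappa)/\sqrt k$. Since $E\ell_A\le C/\sqrt k$ by Lemma 3, we obtain $E|\tilde T_\alpha-\Delta|\le C\psi_N$.

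*The sharp null hypothesis.* Choose the constant in $\tau$ so that $\operatorname{pr}(\ell_C>\tau)\le0.01$, and suppose that $\ell_C\le\tau$. We apply Lemma 4 to both arms with $q=q_C$ and $\ell\le\Delta+\tau$. Define $\bar G$ and $\bar S$ by replacing each $\hat F$ by $\bar F$, so that
$$
\bar S=|\bar G(q_C)|+\sup_{d(p,q_C)\le\tau}|\bar G(p)-\bar G(q_C)|.
$$
Lemmas 4(b), 4(c) and 5 give $E|S-\bar S|\le C(\psi_F+\kappa\Delta)$ conditionally.

Under the sharp null hypothesis, $\bar S=\Delta=0$. In general, Lemma 4(a) gives
$$
\bar S\ge|\bar G(\mu_C)|\ge\Delta-C\{(\Delta+\tau)D^{-1/4}+\kappa\Delta\}.
$$
By Markov's inequality, there is an absolute $C'$ for which the following holds with probability at least $0.98$. Under the sharp null hypothesis $S\le C'\psi_F$, and in general $S\ge\Delta/2-C'\psi_F$. Rejecting when $S>C'\psi_F$ therefore has the required level, and the required power when $\Delta\ge5C'\psi_F$. ∎

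### A.4 Proof of Theorem 2

Here we rescale so that $\sigma=3/2$. Lemmas 1 and 2 continue to hold, with their constants rescaled. The idea of placing bumps on an exponentially large packing comes from lower bounds for functional estimation (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). In our setting the functional is prescribed, so the bumps have to be produced by the metric.

#### A.4.1 The lenses

Let $m=\lfloor(D-1)/2\rfloor$, and write points of $\mathbb R^D$ as $x=(x_1,x_2,x_3)\in\mathbb R^m\times\mathbb R^{D-m-1}\times\mathbb R$. Norms and gradients of coordinate expressions are Euclidean. Put
$$
Q=\{\pm m^{-1/2}\}^m,\qquad B=\{(\pm e_i\pm e_j)/\sqrt2:1\le i<j\le m\}\subset\mathbb R^{D-m-1}.
$$
Both sets consist of unit vectors, and distinct elements of $B$ have inner product at most $1/2$. For unit vectors $y,y'$, we will use the implication
$$
\langle y,y'\rangle\le1/2\quad\Longrightarrow\quad|ty-y'/2|\ge\sqrt3/4\ \text{ for all }t\ge0.\tag{A.5}
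$$

A *labelling* $\zeta$ is an array of signs $(\zeta_{ij})_{i<j}$. For $b\in B$ supported on $\{i,j\}$, put $\zeta(b)=\zeta_{ij}\operatorname{sign}(b_ib_j)$. Then $\zeta(-b)=\zeta(b)$ and $\sum_b\zeta(b)=0$. A *codebook* is a finite, possibly empty, list of pairs $(\omega_l,\zeta_l)$ with $\omega_l\in Q$ and $\langle\omega_l,\omega_{l'}\rangle\le1/2$ for $l\ne l'$.

The space of constant curvature $-\kappa/2$ is the set $\{\kappa|x|^2<8\}$ with the metric
$$
g_0=e^{2v}|dx|^2,\qquad v=-\log(1-\kappa|x|^2/8).
$$
On $|x|\le10$, the function $v$ and its first two derivatives are $O(\kappa)$, and $\nabla v=\vartheta(x)x$ with $0\le\vartheta\le\kappa$.

Fix a smooth radial function $\varphi$ with values in $[0,1]$, equal to $1$ for radii at most $1/10$ and to $0$ for radii at least $1/5$. We use the same radial profile in every dimension. Fix also a smooth $\chi$ supported in $[-2,2]$, with $\chi(t)=t$ on $[-1,1]$. Given a codebook and $0<h\le c_2/\sqrt n$, define
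$$
u(x)=c_1\kappa h^2\,\chi\Big(\frac{x_3}h\Big)\sum_l\sum_{b\in B}\zeta_l(b)\,\varphi\Big(\frac{x_1}h-\frac{\omega_l}2\Big)\,\varphi(4x_2-2b),\qquad g=e^{2u}g_0.
$$
The small absolute constants are chosen in the order $c_1$, then $c_2\le1/40$, and finally $c_0$ and $1/D_0$.

The summands, which we call lenses, have disjoint supports contained in $|x|\le1$. Therefore
$$
|u|\le Cc_1\kappa h^2,\qquad|\nabla u|\le Cc_1\kappa h,\qquad\|\nabla^2u\|\le Cc_1\kappa.
$$
Let $U=u+v$. The sectional curvature of $g$ on the plane spanned by Euclidean orthonormal vectors $e,e'$ is
$$
e^{-2U}\{-\partial_e^2U-\partial_{e'}^2U+(\partial_eU)^2+(\partial_{e'}U)^2-|\nabla U|^2\}=-\kappa/2+O(c_1\kappa).
$$
Choose $c_1$ so that this lies in $[-\kappa,-\kappa/4]$. The metric $g$ is complete because $u$ is bounded, so it defines a Hadamard manifold.

**Lemma 6.** *Let $|p|\le2h$ and $|y|=1$. Let $\gamma$ and $\gamma^0$ be the geodesics from $p$ to $y$ for $g$ and $g_0$, parametrized on $[0,1]$. Let $\perp$ denote the component orthogonal to $y$. Then:*

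*(a) $\gamma(t)=ty+O(\kappa+h)$ and $\gamma'(t)=y+O(\kappa+h)$.*

*(b) $\gamma^\perp(t)=(1-t)p^\perp+O(\kappa h)$ and $(\gamma^\perp)'(t)=-p^\perp+O(\kappa h)$.*

*(c) The initial velocities of $\gamma$ and $\gamma^0$ differ by $O(\kappa h)$, and so do their lengths.*

*Proof.* Both geodesics have length at most $2$. They therefore stay in $|x|\le3$ and have Euclidean speed at most $3$. The geodesic equation is
$$
\gamma''=|\gamma'|^2\nabla U-2\langle\nabla U,\gamma'\rangle\gamma'.\tag{A.6}
$$

A curve $f$ on $[0,1]$ differs from the affine interpolant of its endpoints by at most $\sup|f''|$, both in value and in derivative. Since $\kappa$ is small, it follows that
$$
|f''|\le C\kappa(|f|+|f'|+h)\quad\Longrightarrow\quad\sup|f''|\le C'\kappa(|f(0)|+|f(1)|+h).\tag{A.7}
$$

Part (a) follows from $\gamma''=O(\kappa)$. For (b), apply (A.7) to $f=\gamma^\perp$, using $(\nabla U)^\perp=\vartheta\gamma^\perp+O(\kappa h)$.

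For (c), apply (A.7) to $f=\gamma-\gamma^0$. This is possible because the contribution of $v$ to (A.6) is $C\kappa$-Lipschitz in $(\gamma,\gamma')$, and that of $u$ is $O(\kappa h)$. The claim about lengths follows from the bound on $|u|$. ∎

#### A.4.2 The outcome distributions

Let $\omega\in Q$, $0\le\varepsilon\le3h$ and $0\le\eta\le1/2$, and let $\zeta$ be a labelling. Draw $a\in Q$ with independent coordinates and mean $\varepsilon\omega$. Independently, draw $b\in B$ with probabilities $\{1+\eta\zeta(b)\}/|B|$. A fair coin then selects the outcome $(a,0,0)$ or $(0,b,0)$.

Denote the law of the outcome by $P(\omega,\zeta,\eta)$, and by $P(\omega)$ when $\eta=0$. Put $\theta=(h\omega,0,0)$.

**Lemma 7.** *There is $\varepsilon\in(0,3h)$, depending only on $h,\kappa,m,\alpha$, such that the following hold in the metric $g$.*

*(a) Every $P(\omega,\zeta,\eta)$ has a unique centre, which is $\theta+O(\kappa h)$, and satisfies (A1) and (A2) there.*

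*(b) If $\langle\omega,\omega_l\rangle\le1/2$ for every $l$, the centre is exactly $\theta$.*

*(c) The centres of $P(\omega_l,\zeta_l,\eta)$ and $P(\omega_l)$ are at least $c\eta\kappa h$ apart.*

*Proof.* *Choice of $\varepsilon$.* We first work in $g_0$, which is invariant under orthogonal maps. The law and $\theta$ are preserved by $x_2\mapsto-x_2$, by $x_3\mapsto-x_3$, and by the signed permutations of $x_1$ that fix $\omega$. The score at $\theta$ is therefore a multiple $\lambda(\varepsilon)\theta$.

The contribution of an outcome $y$ to this multiple depends only on $\langle y,\theta\rangle$. Hence the continuous function $\lambda$ does not depend on $\omega,\zeta,\eta$.

Let $r_0=1+O(\kappa)$ be the $g_0$-distance from $0$ to the unit sphere. By (A.1), $\Gamma_{\theta\to0}\log_\theta y=r_0y-\theta+O(\kappa h)$. Also, $d(\theta,y)=r_0+O(h)$ and $E|\langle y,\theta/h\rangle|\le\varepsilon+m^{-1/2}$. So $\lambda(\varepsilon)$ is a positive multiple of
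$$
\varepsilon/2-h+O\{h(\kappa+h+m^{-1/2})\}.
$$
This is negative at $\varepsilon=0$ and positive at $\varepsilon=3h$. Choose $\varepsilon$ to be a zero.

*Part (a).* We now work in $g$, which is Euclidean at the origin. For $|p|\le2h$, (A.1) and Lemma 6(c) give
$$
\Gamma_{p\to0}\log_py=r_0y+e(y),\qquad e(y)=O(h).
$$
In particular, (A1) holds at $p$. We have $E\,aa^\top\preceq I_m/m+\varepsilon^2\omega\omega^\top$ and $E\,bb^\top\preceq3I_m/(2m)$, so
$$
\|E\,yy^\top\|_{\rm HS}\le0.91\,m^{-1/2}+\varepsilon^2/2.
$$
Using $(s+t)^2\le\frac32s^2+3t^2$, we obtain
$$
\|\Sigma_P(p)\|_{\rm HS}\le\tfrac32r_0^2\|E\,yy^\top\|_{\rm HS}+3E|e|^2\le\frac2{\sqrt D}+Ch^2\le\frac{\sigma^2}{\sqrt D}.\tag{A.8}
$$
The last step holds for small $c_2$, because $h^2\le c_2^2/n\le c_2^2/\sqrt D$. These estimates are valid for every $\varepsilon\in[0,3h]$.

Thus the law is spread around every such $p$. For our choice of $\varepsilon$, its score at $\theta$ is $O(\kappa h)$ by Lemma 6(c). Lemma 2 now gives (a).

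*Part (b).* On the support of $u$ we have $|x_2|\ge9/20$. By Lemma 6(a), the geodesics from $\theta$ to the points $(a,0,0)$ miss this support.

Along the geodesic to $(0,b,0)$, Lemma 6(b) gives $\gamma_1(t)/h=(1-t)\omega+O(\kappa)$. By (A.5), this geodesic also misses the support. The score at $\theta$ is therefore the same as in $g_0$, namely zero, and Lemma 2(b) applies.

*Part (c).* Let $p$ be the centre of $P(\omega_l)$, and let $\gamma$ be the geodesic from $p$ to $y_b=(0,b,0)$. Part (a) and Lemma 6 give
$$
\gamma_1(t)/h=(1-t)\omega_l+O(\kappa),\qquad\gamma_2(t)=tb+O(\kappa+h),\qquad\gamma_3,\gamma_3'=O(\kappa h).
$$

Suppose that $\varphi(4\gamma_2(t)-2b')\ne0$. Then $b'=b$ by (A.5), and $|t-1/2|\le1/20+O(\kappa+h)$. It follows that $|\gamma_1(t)/h-\omega_l/2|<1/10$. So the cutoff in $x_1$ with index $l$ equals $1$, and the others vanish. As $\chi'(\gamma_3/h)=1$, we have for every $t$
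$$
\partial_3u(\gamma(t))=c_1\kappa h\,\zeta_l(b)\,\varphi(4\gamma_2(t)-2b).
$$

By (A.6), $\gamma_3''=|\gamma'|^2\partial_3u+O(\kappa^2h)$. Since $\gamma_3(1)=0$,
$$
(\log_py_b)_3=\gamma_3'(0)=-p_3-\int_0^1(1-t)\gamma_3''\,dt=-p_3-\zeta_l(b)J_b+O(\kappa^2h),
$$
where
$$
J_b=c_1\kappa h\int_0^1(1-t)|\gamma'|^2\varphi(4\gamma_2-2b)\,dt\ge c\kappa h.
$$
The last inequality holds because the cutoff equals $1$ for $|t-1/2|\le1/50$.

Put $P=P(\omega_l,\zeta_l,\eta)$. Since the score of $P(\omega_l)$ vanishes at $p$,
$$
s_P(p)=\frac\eta{2|B|}\sum_b\zeta_l(b)\,d(p,y_b)^{\alpha-2}\log_py_b.
$$
Here $d(p,y_b)^{\alpha-2}=1+O(\kappa+h)$, $\sum_b\zeta_l(b)=0$ and $p_3=O(\kappa h)$. The third coordinate of $s_P(p)$ therefore has absolute value at least
$$
\eta\{c\kappa h-C\kappa h(\kappa+h)\}\ge c'\eta\kappa h.
$$
Lemma 2(a), applied at $p$, proves (c). ∎

#### A.4.3 Indistinguishability

Put $L=\lceil e^{m/32}\rceil$. For independent uniform $\omega,\omega'\in Q$, Hoeffding's inequality gives $\operatorname{pr}(\langle\omega,\omega'\rangle>1/2)\le e^{-m/8}$. Hence $2L$ independent uniform points of $Q$ have all pairwise inner products at most $1/2$, with probability tending to one as $m\to\infty$.

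The next lemma is a simple form of the soft covering argument of Wyner (1975).

**Lemma 8.** *Let $(\mathbb P_\xi)$ be laws on a finite set, with densities $f_\xi$ relative to a law $\nu$, such that $\int f_\xi^2d\nu\le e^{m/64}$. Let $\xi_1,\dots,\xi_L$ be independent draws from a prior, and let $\bar{\mathbb P}$ be the mixture under that prior. Then*
$$
E\,\mathrm{TV}\Big(L^{-1}\sum_l\mathbb P_{\xi_l},\bar{\mathbb P}\Big)\le e^{-m/128}.
$$

*Proof.* By the Cauchy–Schwarz inequality, the left side is at most $\{L^{-1}\int\operatorname{Var}_\xi(f_\xi)\,d\nu\}^{1/2}$. ∎

*Proof of Theorem 2.* In each of three cases, we construct a mixture of null laws and a mixture of alternative laws of the data at total variation distance at most $1/2$. No test can then have level $0.05$ and power $0.95$.

We may suppose that both $a$ and $b$ are observed for every unit, since this can only increase total variation. Relative to the uniform laws, the squared densities of $a$ and $b$ integrate to $(1+\varepsilon^2)^m$ and $1+\eta^2$, respectively.

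*Step 1: the Euclidean term.* This is the classical argument (Ingster and Suslina, 2003). Use the empty codebook and $h=c_2D^{-1/4}/\sqrt n$. Let $P_0$ be the law with $\varepsilon=\eta=0$. By symmetry, (A.8) and Lemma 2, it has unique centre $0$ and satisfies (A1) and (A2).

Compare the sharp null pair $(P_0,P_0)$ with the pairs $(P(\omega),P_0)$, where $\omega$ is uniform. The latter have $\Delta\ge h$ by Lemma 7(b). The chi-squared divergence of their mixture from the null law satisfies
$$
1+\chi^2=E\prod_{j=1}^m(1+\varepsilon^2m\omega_j\omega_j')^n\le\exp(mn^2\varepsilon^4/2)\le\exp(81c_2^4),
$$
where $\omega'$ is an independent copy of $\omega$. Hence $\rho_N\ge\rho_F\ge cD^{-1/4}/\sqrt n$.

If $\kappa=0$, this proves the lower bounds. From now on, let $\kappa>0$ and $h=c_2/\sqrt n$.

*Step 2: the weak null hypothesis.* Fix a labelling $\zeta$, and consider the pairs
$$
(P_T,P_C)=(P(\omega,\zeta,1/2),P(\omega)).
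$$
The $b$'s are independent of the $a$'s, and their law does not depend on $\omega$, so they can be ignored. The squared density of the $2n$ vectors $a$ integrates to at most
$$
\exp(2nm\varepsilon^2)\le\exp(18c_2^2m)\le e^{m/64}.
$$

Draw two independent lists $\Omega_0,\Omega_1$, each of $L$ independent uniform points of $Q$. By Lemma 8, some realization has both of the following properties.

- All pairwise inner products among the $2L$ points are at most $1/2$.
- The mixtures over $\Omega_0$ and over $\Omega_1$ are each within $1/4$ of the mixture over $Q$.

Use the codebook $\{(\omega,\zeta):\omega\in\Omega_1\}$. By Lemma 7, all these pairs are in the model. They have $\Delta=0$ for $\omega\in\Omega_0$ and $\Delta\ge c\kappa h$ for $\omega\in\Omega_1$. Hence $\rho_N\ge c\kappa/\sqrt n$.

*Step 3: the sharp null hypothesis.* Put $\eta=c_2\min\{1,\sqrt{m/n}\}$. Let $\mathbb P_{\omega,\zeta}$ be the law of the data under the pair $(P(\omega,\zeta,\eta),P(\omega))$, and let $\bar{\mathbb P}_\eta$ be its mixture over independent uniform $\omega$ and $\zeta$. The squared density of $\mathbb P_{\omega,\zeta}$ integrates to at most
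$$
\exp(2nm\varepsilon^2+n\eta^2)\le\exp(19c_2^2m)\le e^{m/64}.
$$
By Lemma 8, there is a codebook $(\omega_l,\zeta_l)_{l\le L}$ whose mixture $L^{-1}\sum_l\mathbb P_{\omega_l,\zeta_l}$ is within $1/4$ of $\bar{\mathbb P}_\eta$. In the corresponding metric, every pair in this mixture has $\Delta\ge c\eta\kappa h$, by Lemma 7(c).

The law $\bar{\mathbb P}_0$ is a mixture of the sharp null pairs $(P(\omega),P(\omega))$, which are in the model by Lemma 7(a). It differs from $\bar{\mathbb P}_\eta$ only in the law of the treated $b$'s, which are independent of the remaining data. With $K=m(m-1)/2$, the calculation of Paninski (2008) gives
$$
1+\chi^2(\bar{\mathbb P}_\eta,\bar{\mathbb P}_0)=E\Big(1+\frac{\eta^2}K\sum_{i<j}\zeta_{ij}\zeta'_{ij}\Big)^n\le\exp\Big(\frac{n^2\eta^4}{2K}\Big)\le\exp(2c_2^4),
$$
where $\zeta'$ is an independent copy of $\zeta$. These two laws are therefore within $1/4$ of each other. Hence
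$$
\rho_F\ge c\,\frac{\kappa}{\sqrt n}\min\{1,\sqrt{D/n}\}.
$$

*Step 4: one manifold for all sample sizes.* As $n$ and $\alpha$ vary, Steps 1–3 use countably many functions $u$, including $u=0$. Move them by isometries of $g_0$ to base points at mutual distances at least $100$. Let $u^*$ be their sum, and let $M^*$ have the metric $e^{2u^*}g_0$.

The supports are disjoint and locally finite, and $u^*$ is bounded. So $M^*$ is a smooth Hadamard manifold with curvatures in $[-\kappa,-\kappa/4]$. Each construction above involves only the region $|x|\le10$ around its own base point, so all the bounds hold on $M^*$.

Combining Step 1 with Steps 2 and 3 gives the two lower bounds. The remaining assertions follow from (1) and Theorem 1. ∎

### A.5 Proof of Proposition 2

Again let $\sigma=1$, and let $K\ne0$ be the curvature. Realize $M$ as a component of $\{y\in\mathbb R^{D+1}:K[y,y]=1\}$, where $[\cdot,\cdot]$ is the Euclidean form if $K>0$ and the Minkowski form if $K<0$. Put $\operatorname{cs}r=\cos(\sqrt Kr)$ and $\operatorname{sn}r=\sin(\sqrt Kr)/\sqrt K$, so that $K[p,y]=\operatorname{cs}d(p,y)$.

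Take $q=q_C$ in both arms. In the definitions of $\hat F(q)$ and $\bar F(q)$, replace $\log_q$ by the central projection
$$
\pi(y)=\frac{y}{\operatorname{cs}d(q,y)}-q\in T_qM,
$$
which is $2$-bi-Lipschitz on the ball of radius $4$ about $q$. With $r=d(q,y)$, replace the weight by $\tilde w_q(y)\operatorname{cs}r$, where $\tilde w_q(y)=w_q(y)\,r/\operatorname{sn}r$. The new weights lie in $[1/10,2]$.

Consider an arm with centre $\mu$, and let $\ell=d(q,\mu)\le3$. Write
$$
y=\{\operatorname{cs}d(\mu,y)\}\mu+V,\qquad V=\frac{\operatorname{sn}d(\mu,y)}{d(\mu,y)}\log_\mu y.
$$
In place of (A.4), we have the exact identity
$$
\{\operatorname{cs}d(q,y)\}\{\pi(y)-\pi(\mu)\}=V-\frac{[q,V]}{[q,\mu]}\mu.
$$
The right side is a fixed linear map $T_\mu M\to T_qM$, of norm at most $2$, applied to $V$.

Moreover, $E\,\tilde w_\mu(y)V$ is a multiple of $s_P(\mu)=0$, and $|\tilde w_q-\tilde w_\mu|\le C\ell$. As in (A.3), it follows that
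$$
\bar F(q)=\pi(\mu)+O(\ell D^{-1/4}).
$$
The proof of Lemma 4(b) now gives the covariance bound $CD^{-1/2}/k$, with no curvature term.

Let $S'=\langle\hat G_1(q),\hat G_2(q)\rangle_+^{1/2}$ with these replacements, and let $\Delta'=|\pi(\mu_T)-\pi(\mu_C)|\in[\Delta/2,2\Delta]$. Lemmas 3 and 5 give
$$
E|S'-\Delta'|\le CD^{-1/4}(n^{-1/2}+\Delta).
$$
Reject when $S'$ exceeds a large absolute multiple of $D^{-1/4}/\sqrt n$. By Markov's inequality, this test has level $0.05$ under $\Delta=0$ and power at least $0.95$ when $\Delta\ge CD^{-1/4}/\sqrt n$. ∎
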